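\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dL}{\delta_{\mathrm{Ly}}}
\newcommand{\dS}{\delta_{\mathrm{sp}}}

\title{Boundedness and Exponential Growth of IGAHD\\
in the Spectral Domain: The Role of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

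\begin{abstract}
Adly recently determined the parameters for which the inertial gradient
algorithm with Hessian-driven damping (IGAHD) is Schur stable on convex
quadratics, and asked how much of this spectral domain can be recovered for
other objectives. We study this question for boundedness of the objective
values, and find that the answer depends on the dimension. Let $L$ be the
Lipschitz constant of the gradient, $0<s\leq1/L$ the step size,
$\alpha\geq3$ the viscous parameter and $\beta>0$ the Hessian damping
parameter. On the real line, and for $sL\leq1/8$, the values are bounded for
every smooth convex function with a minimizer and every initial pair if and
only if the spectral condition
\[
\beta L\sqrt s<2+\frac{sL}{2(1-sL)}
\]
holds. In every dimension at least two, and for every $sL\leq1$, exponential
growth is possible if and only if
\[
\beta L\sqrt s>2+\frac{sL}{2}.
\]
This threshold lies strictly inside the spectral domain. The growth occurs,
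for a suitable initial pair, on a $C^\infty$ strongly convex function of two
variables. We also find the exact polynomial order of a quadratic mode on the
boundary of the spectral domain, which answers a second question of Adly.
\end{abstract}

\tableofcontents

%=====================================================
\section{Introduction}
%=====================================================
Attouch, Chbani, Fadili and Riahi \cite{AFCR2022} obtained the algorithm
IGAHD by adding a difference of consecutive gradients to Nesterov's
extrapolation. They proved an $O(k^{-2})$ estimate for $\beta<2\sqrt s$, and
studied the convergence of the iterates in \cite{ACFR2023}. In the
least-squares experiments of \cite[Section~4]{ADHLR}, much larger values of
$\beta$ are useful, up to a critical value at which convergence is lost.

Adly \cite{Adly} gave two results on this critical value. Write $q=sL$ and
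$\delta=\beta L\sqrt s$. The accelerated estimate holds for all smooth convex
functions with a minimizer when $0<\delta<1+\sqrt{1+q(1-q)}$. For quadratics,
the limiting modal matrices are Schur stable on a strictly larger interval
$\delta<\dS$. Two questions are raised in \cite[Section~8]{Adly}: whether
another Lyapunov function reaches some or all of this interval for
non-quadratic functions, and how the quadratic recurrence behaves at its
endpoint.

For a quadratic, the spectral threshold marks both the end of convergence
and the beginning of blow-up. For a general convex function these events
need not coincide, since a trajectory can oscillate forever in a bounded
set. This note is about the second event. On the line, and for $q\leq1/8$,
we prove that the objective values stay bounded on the whole spectral
interval, although they need not converge to the minimum. In the plane, and
for every $q\leq1$, we construct exponentially growing trajectories as soon
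as $\delta>2+q/2$. Both thresholds are exact. For $s=1/L$, for instance,
exponential growth occurs in the plane for every $\beta>\frac52\sqrt s$,
while all quadratics are stable up to $\beta=\frac92\sqrt s$, excluded.

The closest earlier counterexamples concern the heavy-ball method. Lessard,
Recht and Packard \cite{LRP} found an attracting cycle for parameters that
are stable on quadratics. Goujaud, Dieuleveut and Taylor \cite{GDT,GTD} made
the search for cycles systematic, and \cite{PT} gives a criterion for uniform
convergence within the region of quadratic stability. A cycle is a bounded
trajectory, so it does not decide the question studied here. Indeed, we shall
see that IGAHD has attracting cycles on the line for parameters at which no
objective on the line produces unbounded values. We know of no earlier
unbounded IGAHD trajectory inside the spectral domain.

The two proofs rest on the same observation. A sustained oscillation needs an
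objective whose curvature is high along the oscillation and drops near its
ends. On the line, an unbounded trajectory would need such a drop at every
large scale, and a convex function cannot supply that many. In the plane, a
second coordinate can move slowly and present a different scalar profile at
each time. The oscillation then exerts a force on this slow coordinate. We
switch the oscillation on in one direction of travel only, so that the force
does positive work during each revolution.

Section~\ref{sec:setting} states the results, and Section~\ref{sec:energy}
derives an energy inequality. The line is treated in Section~\ref{sec:line}
and the plane in Section~\ref{sec:plane}. Section~\ref{sec:comparison}
compares the thresholds and analyzes the spectral boundary. The limits of the
results are listed in Section~\ref{sec:scope}.

%=====================================================
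\section{Setting and the two thresholds}\label{sec:setting}
%=====================================================
For a real Hilbert space $\Hc$, let $\mathcal F_L(\Hc)$ be the class of
convex differentiable functions that have an $L$-Lipschitz gradient and
attain their minimum $f^\star$. Throughout, $\alpha\geq3$, $0<s\leq1/L$ and
$\beta>0$. Given $x_0,x_1\in\Hc$, and with $a_k=1-\alpha/k$, IGAHD computes
for $k\geq1$
\begin{equation}\label{eq:igahd}
\left\{
\begin{aligned}
y_k&=x_k+a_k(x_k-x_{k-1})
-\beta\sqrt s\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr)
-\frac{\beta\sqrt s}{k}\nabla f(x_{k-1}),\\
x_{k+1}&=y_k-s\nabla f(y_k).
\end{aligned}
\right.
\end{equation}
Set $q:=sL$, $r:=1-q$, $\delta:=\beta L\sqrt s$, and
\[
\dL:=1+\sqrt{1+qr},\qquad
\delta_*:=2+\frac q2,\qquad
\dS:=\begin{cases}
2+\dfrac{q}{2r},&0<q\leq2/3,\\[2mm]
9q/2,&2/3\leq q\leq1.
\end{cases}
\]
Then $2\leq\dL<\delta_*<\dS$. By \cite[Theorem~2.1]{Adly},
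$f(x_k)-f^\star=O(k^{-2})$ on $\mathcal F_L(\Hc)$ when $0<\delta<\dL$. By
\cite[Proposition~6.2]{Adly}, the limiting matrices of all positive quadratic
modes are Schur stable exactly when $\delta<\dS$.

We say that IGAHD is \emph{bounded on} $\Hc$ if $\sup_kf(x_k)<+\infty$ for
every $f\in\mathcal F_L(\Hc)$ and every initial pair. For coercive $f$, the
values are bounded if and only if the iterates are.

The first theorem concerns functions of one variable.

\begin{theorem}\label{thm:line}
\leavevmode
\begin{enumerate}
\item If $0<q\leq1/8$, then IGAHD is bounded on $\R$ if and only if
$\delta<\dS$.
\item For every $q\in(0,1]$, there is $\tau(q)>0$ such that IGAHD is bounded
on $\R$ whenever $\delta\leq\delta_*+\tau(q)$.
\end{enumerate}
\end{theorem}

A second variable removes all the margin above $\delta_*$.

\begin{theorem}\label{thm:plane}
Let $0<q\leq1$.
\begin{enumerate}
\item If $\delta<\delta_*$, then IGAHD is bounded on every Hilbert space. If
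$\delta=\delta_*$, then $f(x_k)$ grows at most polynomially, for every
$f\in\mathcal F_L(\Hc)$ and every initial pair.
\item If $\delta>\delta_*$, there exist a strongly convex function
$f\in\mathcal F_L(\R^2)$ of class $C^\infty$, quadratic near its minimizer,
an initial pair, and $\rho>1$ such that
\[
\max\{f(x_{k-1}),f(x_k)\}-f^\star\geq\rho^k
\qquad\text{for all large }k.
\]
\end{enumerate}
\end{theorem}

The example extends to any $\Hc$ of dimension at least two: add a positive
quadratic on the orthogonal complement and start that component at zero.

In the proofs we replace $f$ by $(f-f^\star)/L$. Thus $L=1$, $f^\star=0$,
$s=q$ and $\beta\sqrt s=\delta$. With the momentum
\begin{equation}\label{eq:momentum}
p_k:=a_k(x_k-x_{k-1})+\delta\bigl(1-\tfrac1k\bigr)\nabla f(x_{k-1}),
\end{equation}
the recurrence \eqref{eq:igahd} becomes
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
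y_k&=x_k-\delta\nabla f(x_k)+p_k,\\
x_{k+1}&=y_k-q\nabla f(y_k),\\
p_{k+1}&=a_{k+1}\bigl(p_k-q\nabla f(y_k)\bigr)
+\frac{(\alpha-1)\delta}{k+1}\nabla f(x_k).
\end{aligned}
\right.
\end{equation}

%=====================================================
\section{The energy increment: retaining the cocoercivity defect}
\label{sec:energy}
%=====================================================
We use the standard interpolation inequality (see \cite[Section~3]{Adly})
\begin{equation}\label{eq:interp}
f(y)\leq f(x)+\inner{\nabla f(y)}{y-x}
-\tfrac12\norm{\nabla f(x)-\nabla f(y)}^2.
\end{equation}
For $\delta\geq2$ and a parameter $\kappa\geq q/8$, define
\[
V(x,p):=f(x)+\frac1{2q}\Bigl\lVert p-\frac q2\nabla f(x)\Bigr\rVert^2
+\Bigl(\frac\delta4+\kappa-\frac q8\Bigr)\norm{\nabla f(x)}^2,
\qquad V_k:=V(x_k,p_k).
\]
Since \eqref{eq:interp} gives $f\geq\frac12\norm{\nabla f}^2$, we have
\begin{equation}\label{eq:Vlower}
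V_k\geq\max\bigl\{f(x_k),\norm{\nabla f(x_k)}^2\bigr\}.
\end{equation}
For a given index $k$, write
\[
X:=\nabla f(x_k),\qquad Y:=\nabla f(y_k),\qquad Z:=\nabla f(x_{k+1}),\qquad
\hat p:=p_k-qY,
\]
and
\[
S:=\inner{Z-X}{x_{k+1}-x_k}-\norm{Z-X}^2.
\]
The defect $S$ is nonnegative, by two applications of \eqref{eq:interp}. We
keep it in the next estimate because it is needed on the line.

\begin{proposition}\label{prop:increment}
There is $C=C(\alpha,q,\delta)$ such that, for $k\geq\alpha$,
\begin{align}
V_{k+1}&\leq V(x_{k+1},\hat p)+\frac Ck\bigl(\norm X^2+\norm Z^2\bigr),
\label{eq:nonaut}\\
V(x_{k+1},\hat p)&\leq V_k-\frac12S-D_\delta,\label{eq:increment}
\end{align}
where
\begin{align*}
D_\delta:={}&\Bigl(\delta-1-\frac q2\Bigr)\inner XY-r\inner ZY
+\Bigl(1-\frac q2\Bigr)\norm Y^2\\
&+\Bigl(\frac12+\kappa\Bigr)\norm X^2+\Bigl(\frac12-\kappa\Bigr)\norm Z^2
-\frac{\delta-2}4\norm{Z-X}^2.
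\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:state},
\[
p_{k+1}-\frac q2Z=a_{k+1}\Bigl(\hat p-\frac q2Z\Bigr)
+(1-a_{k+1})\Bigl(\frac{(\alpha-1)\delta}{\alpha}X-\frac q2Z\Bigr).
\]
Convexity of the squared norm gives \eqref{eq:nonaut}.

Next, $V=E-\frac12J+\kappa\norm{\nabla f(x)}^2$, where
\[
E(x,p):=f(x)+\frac{\norm p^2}{2q},\qquad
J(x,p):=\inner{\nabla f(x)}p-\frac\delta2\norm{\nabla f(x)}^2.
\]
Apply \eqref{eq:interp} to the pairs $(x_k,y_k)$ and $(y_k,x_{k+1})$, and
expand $\norm{\hat p}^2$. The terms $\inner Y{p_k}$ cancel, leaving
\[
E(x_{k+1},\hat p)-E(x_k,p_k)\leq-\delta\inner XY-q\inner ZY+\frac q2\norm Y^2
-\frac12\norm{X-Y}^2-\frac12\norm{Z-Y}^2.
\]
Substituting $x_{k+1}-x_k=\hat p-\delta X$ in $S$ gives
\[
J(x_{k+1},\hat p)-J(x_k,p_k)=S-q\inner XY-\frac{\delta-2}2\norm{Z-X}^2.
\]
These two relations yield \eqref{eq:increment}.
\end{proof}

The value $\delta_*$ is the point at which this dissipation degenerates.

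\begin{proof}[Proof of Theorem~\ref{thm:plane}(i)]
The case $\delta<2$ is contained in \cite[Theorem~2.1]{Adly}. Take
$\kappa=q/4$. At $\delta=2$, minimization over $X$ and $Z$ gives
\[
D_2\geq\Bigl(1-\frac q2-\frac{(1-q/2)^2}{2+q}-\frac{r^2}{2-q}\Bigr)\norm Y^2.
\]
Each of the last two fractions is smaller than $\frac12(1-q/2)$, so $D_2$ is
positive definite. At $\delta=\delta_*$, with $u=X+Y$ and $v=Z-Y$,
\begin{equation}\label{eq:critical}
D_{\delta_*}=\frac{4+q}8\norm u^2+\frac q4\inner uv+\frac{4-3q}8\norm v^2.
\end{equation}
This form is positive definite in $(u,v)$, its determinant being
$(4-2q-q^2)/16$. Since $D_\delta$ is affine in $\delta$, it is positive
definite in $(X,Y,Z)$ for $2\leq\delta<\delta_*$. It then absorbs the error
in \eqref{eq:nonaut} for large $k$, and $(V_k)$ is eventually nonincreasing.
For $\delta=\delta_*$, \eqref{eq:Vlower} gives
$V_{k+1}\leq V_k+\frac Ck(V_k+V_{k+1})$, hence a polynomial bound.
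\end{proof}

%=====================================================
\section{Boundedness on the line}\label{sec:line}
%=====================================================
Above $\delta_*$, the energy may increase. We show that it cannot cross every
large level.

Let $\Hc=\R$, and translate a minimizer to $0$. Set
\[
\eta(t):=t-f'(t),\qquad \Theta(R):=\eta(R)-\eta(-R)\quad(R\geq0).
\]
The function $\eta$ is nondecreasing and $1$-Lipschitz, and $\eta(0)=0$.
Hence $\Theta$ is nondecreasing and $0\leq\Theta(R)\leq2R$.

\begin{lemma}\label{lem:barrier}
Let $c_1,\dots,c_4>0$ and $M>B:=c_2c_4/(c_1c_3)>1$. Suppose that every
sufficiently large $k$ with $V_{k+1}>V_k$ satisfies
\[
\Theta(c_2|Y|)>M\,\Theta(c_1|Y|),\qquad
c_3^2Y^2\leq V_k,\qquad V_{k+1}\leq c_4^2Y^2.
\]
Then $(V_k)$ is bounded.
\end{lemma}

\begin{proof}
Otherwise, for every large $\ell$, there is such an index with
$V_k\leq\ell^2<V_{k+1}$. Then $\ell/c_4\leq|Y|\leq\ell/c_3$, so
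$\Theta(c_2\ell/c_3)>M\Theta(c_1\ell/c_4)$. Thus $\Theta(BR)>M\Theta(R)$ for
all large $R$, and in particular $\Theta$ is eventually positive. For a large
fixed $R$ we get $0<M^j\Theta(R)\leq\Theta(B^jR)\leq2B^jR$ for every $j$,
which contradicts $M>B$.
\end{proof}

To verify the hypothesis at a given index, we may reflect the line and assume
$Y\geq0$; this changes neither $V_k$ nor $\Theta$. Put
\[
e:=\eta(x_{k+1})-\eta(x_k),\qquad w:=\eta(y_k)-\eta(x_{k+1})=Z-rY.
\]
Since $y_k-x_{k+1}=qY$ and $x_{k+1}-x_k=Z-X+e$, we have
\begin{equation}\label{eq:scalar}
0\leq w\leq qY,\qquad rY\leq Z\leq Y,\qquad S=(Z-X)e,\qquad
\hat p=Z+(\delta-1)X+e.
\end{equation}
If $X<0<Z$, then $x_k<0<x_{k+1}$ and $e\geq0$. Moreover,
\[
X-e\leq x_k\leq X,\qquad Z\leq x_{k+1}\leq Z+e,\qquad y_k\leq Y+w+e.
\]
In that case $f(x_{k+1})\leq\frac12(Z+e)^2$, and
\begin{equation}\label{eq:Theta}
\begin{aligned}
\Theta(R)&\leq e&&\text{for }R\leq\min\{|X|,Z\},\\
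\Theta(R)&\geq w+e&&\text{for }R\geq e+\max\{|X|,Y+w\}.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
(i) For $\delta\geq\dS$, the function $x^2/2$ has an unbounded trajectory by
Proposition~\ref{prop:boundary} below. In view of
Theorem~\ref{thm:plane}(i), it remains to treat $\delta_*\leq\delta<\dS$.
Choose
\[
\kappa:=\frac q{2r}+\frac q{4r^2}\leq0.113,\qquad u:=X+rY.
\]
Substitution of $X=u-rY$ and $Z=w+rY$ gives the identity
\[
D_{\dS}=\Bigl(\frac12+\kappa\Bigr)u^2+\Bigl(\frac12-\kappa\Bigr)w^2
-\frac q{8r}(w-u)^2-\Bigl(\frac32+\frac1{2r}\Bigr)q\,wY.
\]
As $q\leq1/8$ and $(w-u)^2\leq2w^2+2u^2$, it follows that
$D_{\dS}\geq\frac12u^2-2.08\,q\,wY$. Furthermore,
$0<\dS-\delta\leq q^2/(2r)\leq1/112$, and
\[
D_\delta-D_{\dS}=(\dS-\delta)\Bigl(\frac14(Z-X)^2-XY\Bigr)
\geq(\dS-\delta)\Bigl(\frac38Y^2-\frac12u^2\Bigr).
\]
Since $X^2+Z^2\leq2u^2+3Y^2$, Proposition~\ref{prop:increment} gives, for all
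large $k$,
\begin{equation}\label{eq:line-increment}
V_{k+1}-V_k\leq-\frac12S-0.49\,u^2+2.08\,q\,wY.
\end{equation}

Suppose that $V_{k+1}>V_k$ at such an index. Then $Y>0$ and
$|u|\leq2.07\,qY\leq0.26\,Y$. Therefore
\[
-1.26\,Y\leq X\leq-0.615\,Y,\qquad Z-X\geq1.49\,Y.
\]
The inequality $\frac12S<0.26\,wY$ now gives $w>2.86\,e$, and so
$e\leq0.35\,qY$. By \eqref{eq:Theta},
\[
\Theta(1.31\,Y)\geq w+e>3.8\,e\geq3.8\,\Theta(0.6\,Y).
\]
From \eqref{eq:Vlower} and \eqref{eq:line-increment},
\[
V_k\geq Z^2-2.08\,q^2Y^2\geq(0.85\,Y)^2.
\]
For the upper bound, \eqref{eq:scalar} gives
\[
\hat p-\frac q2Z=(\delta-1)u+\Bigl[w+e-(\delta-2)rY-\frac q2Z\Bigr].
\]
Here $\delta-1\leq15/14$ and $0\leq(\delta-2)r\leq q/2$, so the bracket lies
in $[-qY,qY]$ and $|\hat p-qZ/2|\leq3.22\,qY$. The three terms of
$V(x_{k+1},\hat p)$ are thus at most $0.55\,Y^2$, $0.65\,Y^2$ and
$0.62\,Y^2$. By \eqref{eq:nonaut}, $V_{k+1}\leq(1.4\,Y)^2$ for large $k$.
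Lemma~\ref{lem:barrier} applies, because
\[
B=\frac{1.31\cdot1.4}{0.6\cdot0.85}<3.6<3.8=M.
\]

(ii) Take $\kappa=q/4$ and $\delta_*\leq\delta\leq\delta_*+\tau$, with $\tau$
small. Below, $c$ and $C$ denote positive constants depending only on $q$. By
\eqref{eq:critical} and Proposition~\ref{prop:increment}, for all large $k$,
\[
V_{k+1}-V_k\leq-\frac12S-c\bigl((X+Y)^2+(Z-Y)^2\bigr)+C\tau Y^2.
\]
At an increasing step, $Y>0$ and $|X+Y|+|Z-Y|\leq C\sqrt\tau\,Y$. Hence
$w\geq qY/2$ and $0\leq e\leq C\tau Y$. Relations
\eqref{eq:Vlower}, \eqref{eq:nonaut}, \eqref{eq:scalar} and \eqref{eq:Theta}
give
\[
\Theta(Y/2)\leq C\tau Y,\qquad\Theta(3Y)\geq qY/2,\qquad
Y^2/4\leq V_k<V_{k+1}\leq CY^2.
\]
In Lemma~\ref{lem:barrier}, $B$ is therefore independent of $\tau$, while $M$
can be made arbitrarily large by decreasing $\tau$.
\end{proof}

%=====================================================
\section{Exponential growth in the plane}\label{sec:plane}
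%=====================================================
In this section $\delta>\delta_*$. The trajectory will be constructed from a
large index onward. The following lemma then provides the initial pair. Let
$a_*$ be the smallest positive term of $(a_k)$.

\begin{lemma}\label{lem:backward}
Let $f:\R^n\to\R$ be strongly convex, with a gradient whose Lipschitz
constant is smaller than $1$. Assume that
$\limsup_{\norm x\to\infty}\delta\norm{\nabla f(x)}/\norm x<a_*$. Then, for
every $k_0\geq1$, every value of $(x_{k_0},p_{k_0})$ is attained from some
initial pair.
\end{lemma}

\begin{proof}
The map $x\mapsto-a_kx+\delta(1-1/k)\nabla f(x)$ is onto. For $a_k\leq0$, it
is the gradient of a strongly convex function. For $a_k>0$, apply Brouwer's
theorem on a large ball to $x\mapsto(\delta(1-1/k)\nabla f(x)-z)/a_k$, where
$z$ is the target. Thus \eqref{eq:momentum} can be solved for $x_{k-1}$,
given $(x_k,p_k)$. If $k\geq2$, solve $y_{k-1}-q\nabla f(y_{k-1})=x_k$ by the
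contraction principle, and set
$p_{k-1}=y_{k-1}-x_{k-1}+\delta\nabla f(x_{k-1})$. Repeat down to $k=1$.
\end{proof}

\subsection{A family of scalar profiles}

For a scalar gradient $g$, the limit of \eqref{eq:state} as $k\to\infty$ is
the map
\[
T_g(x,p):=\bigl(y-qg(y),\,p-qg(y)\bigr),\qquad y=x-\delta g(x)+p.
\]
For $g(t)=\nu t$, this is a matrix $\mathsf A$ with characteristic polynomial
\[
z^2-(1-q\nu)(2-\delta\nu)z+(1-q\nu)(1-\delta\nu).
\]
For small $\nu>0$ the roots are nonreal, so they have modulus less than one.

We need attracting two-cycles that can be deformed, and that can be reached
from a state with zero momentum. As in \cite{LRP}, attraction is obtained by
giving the gradient the same slope near all points of the cycle.

\begin{lemma}\label{lem:profiles}
For every sufficiently small $\nu>0$, there are smooth functions
$g_\theta=g-\theta\omega$, for $\theta$ in an interval $[0,\theta_0]$ with
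$\theta_0>0$, numbers $m>0$ and $t_*$, and quantities $z_\theta\in\R^2$ and
$\bar y_\theta,\bar Y_\theta>0$, affine in $\theta$, with the following
properties.
\begin{enumerate}
\item We have $m\leq g_\theta'\leq1-m$, and $g_\theta(t)-\nu t$ is supported
in a fixed compact subset of $\R\setminus\{0\}$.
\item We have $T_{g_\theta}(\pm z_\theta)=\mp z_\theta$, with
$y=\mp\bar y_\theta$ and $g_\theta(y)=\mp\bar Y_\theta$. On balls of fixed
radius around $\pm z_\theta$, the map $T_{g_\theta}$ is affine with linear
part $\mathsf A$.
\item The quantity $\Omega(\theta):=\bar Y_\theta\,\partial_\theta\bar
y_\theta-\bar y_\theta\,\partial_\theta\bar Y_\theta$ is positive.
\item Some iterate of $T_g$ maps $\bigl(t_*-qg(t_*),-qg(t_*)\bigr)$ to $z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta>2+q/2$, we can choose $\bar Y>1$ so close to $1$ that
\[
\bar x:=\frac{2\delta-q\bar Y}4>1,\qquad \bar Y-1<q\bar Y.
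\]
Set $\bar y:=\bar x+q\bar Y$ and $z_0:=(\bar x,-q\bar Y/2)$, and prescribe
\[
g(0)=0,\qquad g(\pm\bar x)=\pm1,\qquad g(\pm\bar y)=\pm\bar Y.
\]
The secant slopes of these data lie in $(0,1)$, and direct substitution gives
$T_g(\pm z_0)=\mp z_0$.

On a long bounded interval starting at $\bar y$, prescribe
$g(t)=\bar Y+\nu(t-\bar y)$. Let $(x^i,p^i)$, $i\geq0$, be the successive
preimages of $z_0=(x^0,p^0)$ computed with this affine formula. They are
determined by
\[
y-qg(y)=x^i,\qquad p^{i+1}=p^i+qg(y),\qquad
x^{i+1}-\delta g(x^{i+1})=x^i-p^i,
\]
where $y=\bar y$ for $i=0$. They depend continuously on $\nu$, and at $\nu=0$,
\[
x^i=\bar x+i\Bigl(\delta+q-\frac{iq}2\Bigr)\bar Y,\qquad
p^i=\Bigl(i-\frac12\Bigr)q\bar Y.
\]
Let $n:=\lceil2\delta/q\rceil$ and $G:=p^{n+1}/q$. At $\nu=0$, concavity in
$i$ gives $x^i\geq\bar x+\delta\bar Y>\bar y$ for $1\leq i\leq n$. We also
have $G=(n+\frac12)\bar Y>2$ and $\bar y+x^n-p^n\leq\delta+q\bar Y$. Since
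$(\delta-1)G>\delta$, it follows that
\[
0<G-\bar Y<\delta G-\bar y-x^n+p^n.
\]
These strict inequalities, and $x^i>\bar y$, persist for small $\nu>0$. Take
$G'<G$ close to $G$, and prescribe two more values:
\[
x':=x^n-p^n-\delta G',\qquad t_*:=x'-qG,\qquad g(x')=-G',\qquad g(t_*)=-G.
\]
Then $t_*<x'<-\bar y$, and all secant slopes still lie in $(0,1)$. The state
in (iv) is $(x',p^{n+1})$, and $T_g$ maps it to $(x^n,p^n)$. This proves (iv).

Because the secant slopes are strictly between $0$ and $1$, the data have a
smooth interpolant with $0<\inf g'\leq\sup g'<1$, with slope $\nu$ near
$0,\pm\bar x,\pm\bar y$, and equal to $\nu t$ for large $|t|$. Put
$b:=q/(4-2\delta\nu)$. Let $\omega$ be smooth and odd, supported in small
neighborhoods of $\pm\bar y$, and equal to $1+\nu(b-q)$ near $\bar y$. Define
\[
\bar x_\theta:=\bar x+b\theta,\qquad \bar Y_\theta:=\bar Y-\theta,\qquad
\bar y_\theta:=\bar x_\theta+q\bar Y_\theta,\qquad
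z_\theta:=(\bar x_\theta,-q\bar Y_\theta/2).
\]
For small $\theta$, we have $g_\theta(\bar y_\theta)=\bar Y_\theta$ and
$4\bar x_\theta=2\delta g_\theta(\bar x_\theta)-q\bar Y_\theta$, together with
the symmetric relations. Thus (i) and (ii) hold for small $\theta_0$.
Finally, $\Omega(\theta)=\bar x_\theta+b\bar Y_\theta>0$.
\end{proof}

Fix such a $\nu$, with $\nu<1/2$ and $\delta\nu<a_*/2$. Choose a norm
$|\cdot|_*$ on $\R^2$ in which $\mathsf A$ is a strict contraction. Suppose
that a scalar step of \eqref{eq:state}, with state $\zeta_k$, uses gradient
values that differ from those of $t\mapsto\nu t$ by at most $e_k$. There are
$\varrho<1$ and $C_1$ such that, for large $k$,
\begin{equation}\label{eq:fast}
|\zeta_{k+1}|_*\leq\varrho|\zeta_k|_*+C_1e_k.
\end{equation}

\begin{remark}\label{rem:cycle}
Take $f'=g$ on $\R$ and the state $z_0$ at a large index, as
Lemma~\ref{lem:backward} allows. By Lemma~\ref{lem:profiles}(ii), the
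distance $d_k$ to the cycle satisfies $d_{k+1}\leq\varrho d_k+O(1/k)$. Hence
$|x_k|\to\bar x>0$. Above $\delta_*$, boundedness in
Theorem~\ref{thm:line} therefore cannot be replaced by convergence.
\end{remark}

\subsection{The objective function}

Set $W_\theta(t):=\int_0^t(g_\theta(u)-\nu u)\,du$. This function is bounded
and vanishes near $0$. We also need a profile that brings the scalar state to
rest at $t_*$. By \eqref{eq:fast}, there is $M_*$ with the following
property: if $e_k\leq\nu|t_*|$ during $n$ consecutive steps starting from
$\zeta$, then the two evaluation points of the last step have modulus at most
$M_*-1+O(\varrho^n|\zeta|_*)$. Choose a smooth $W_*$ whose derivative has
compact support and satisfies
\[
W_*'=-\nu t_*\ \text{ on }[-M_*,M_*],\qquad
|W_*'|\leq\nu|t_*|,\qquad|W_*''|\leq\nu/2.
\]
We may assume that $m\leq\nu/2$. Fix smooth functions of one variable as
follows:
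\begin{itemize}[itemsep=0pt]
\item $\chi\geq0$ is nonzero and supported in $[2,3]$;
\item $\theta(\xi)$ equals $\theta_0$ for $\xi\leq2$ and $0$ for $\xi\geq3$,
and $\theta'<0$ on $(2,3)$;
\item $0\leq\varphi\leq1$, with support in $[1,8]$ and $\varphi=1$ on $[2,7]$;
\item $0\leq H\leq1$, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$.
\end{itemize}
For $0<\eps<1$ and $\sigma\in[4,6]$, put $R(\xi):=\eps^2+\chi(\xi)^3$ and
$H_\sigma(\xi):=H((\xi-\sigma)/\eps^2)$. Define the \emph{cell}
\[
P^\sigma(\xi,t):=\varphi(\xi)\left[
\bigl(1-H_\sigma(\xi)\bigr)R(\xi)^2\,
W_{\theta(\xi)}\Bigl(\frac t{R(\xi)}\Bigr)
+H_\sigma(\xi)\,\eps^4\,W_*\Bigl(\frac t{\eps^2}\Bigr)\right].
\]
Its first and second derivatives are bounded by a constant $C_0$ independent
of $\eps$ and $\sigma$. Indeed, $(R,t)\mapsto R^2W(t/R)$ has bounded second
derivatives when $W'$ has compact support, and $R=\eps^2$ wherever $H_\sigma$
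varies. Moreover,
\begin{equation}\label{eq:cell}
\begin{gathered}
m\leq\nu+\partial_t^2P^\sigma\leq1-m,\qquad
\nabla P^\sigma=O(\eps^2)\ \text{ for }\xi\notin(2,3),\\
P^\sigma=0\ \text{ for }\xi<\sigma\text{ and }|t|<c_0\eps^2,
\end{gathered}
\end{equation}
with a fixed $c_0>0$. The first property holds because
$\nu+\partial_t^2P^\sigma$ is a convex combination of $\nu$, $g_\theta'$ and
$\nu+W_*''$.

Choose the remaining constants in the order
\begin{gather*}
\Delta:=\int_2^3\chi^6\,|\theta'|\,\Omega(\theta)\,d\xi>0,\qquad
K\geq256C_0+\Delta+m+\frac{2C_0^2}m,\qquad
\Lambda\geq\max\Bigl\{16,\sqrt{512C_0/\Delta}\Bigr\},\\
h:=\frac\Delta{2K},\qquad d_0:=\frac h{36\Lambda^2},\qquad
N:=\Bigl\lceil\frac{25\Lambda^2}h\Bigr\rceil.
\end{gather*}
The parameter $\eps$ is chosen last. From now on, $O(\cdot)$ and $o(\cdot)$
refer to $\eps\to0$, and $c$ denotes positive constants independent of
$\eps$. For numbers $\sigma_j\in[4,6]$ to be selected, let
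\begin{equation}\label{eq:objective}
\begin{gathered}
P(\xi,t):=\sum_{j\geq0}\Lambda^{2j}
P^{\sigma_j}(\Lambda^{-j}\xi,\Lambda^{-j}t),\\
U(\xi,t):=\frac K2\xi^2+\frac\nu2t^2+P(\xi,t),\qquad f(u,t):=U(\eps u,t).
\end{gathered}
\end{equation}
The cells have disjoint supports, and $\norm{\nabla P}\leq C_0\max\{\xi,0\}$.
The choice of $K$ gives $\nabla^2U\succeq\frac m2I$, and hence
\[
\frac{m\eps^2}2I\preceq\nabla^2f\preceq\bigl(1-m+O(\eps)\bigr)I,\qquad
\norm{\nabla f(x)}\leq\bigl(\nu+O(\eps)\bigr)\norm x.
\]
For small $\eps$, the function $f$ is thus smooth, strongly convex, and
quadratic near its minimizer $0$. It belongs to $\mathcal F_1(\R^2)$ and
satisfies the assumptions of Lemma~\ref{lem:backward}. The same is true if the
sum defining $P$ is truncated.

\subsection{The gain during one revolution}

Consider a solution of \eqref{eq:state} for
$k\geq k_0:=\lceil\eps^{-2}\rceil$. Write
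\[
x_k=(\xi_k/\eps,t_k),\quad y_k=(\hat\xi_k/\eps,\hat t_k),\quad
p_k=(v_k,\pi_k),\quad\zeta_k:=(t_k,\pi_k),\quad
A_k^2:=\xi_k^2+\frac{v_k^2}{qK}.
\]
Assume that $\zeta_{k_0}=0$ and $A_{k_0}>0$. We call $(\xi_k,t_k)$ and
$(\hat\xi_k,\hat t_k)$ the \emph{query points}. With
$F_k:=\partial_\xi P(\hat\xi_k,\hat t_k)$, the first coordinate of
\eqref{eq:state} gives
\begin{equation}\label{eq:slow}
\begin{gathered}
\hat\xi_k=\xi_k+\eps v_k+O(\eps^2A_k),\qquad
\xi_{k+1}=\hat\xi_k+O(\eps^2A_k),\\
v_{k+1}=v_k-q\eps(K\xi_k+F_k)+O(\eps^2A_k).
\end{gathered}
\end{equation}
Consequently,
\begin{equation}\label{eq:work}
A_{k+1}^2-A_k^2=-\frac2K\,\eps v_kF_k+O(\eps^2A_k^2).
\end{equation}
In particular $A_{k+1}=(1+O(\eps))A_k$. Since $\partial_tP=O(A_k)$ at the
query points, \eqref{eq:fast} gives by induction
\begin{equation}\label{eq:apriori}
|\zeta_k|_*=O(A_k).
\end{equation}
At each step, the vector $(\xi_k,v_k/\sqrt{qK})$ turns clockwise through the
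angle
\[
\eps\sqrt{qK}\Bigl(1+\frac{\xi_kF_k}{KA_k^2}\Bigr)+O(\eps^2),
\]
which lies between $\frac12\eps\sqrt{qK}$ and $2\eps\sqrt{qK}$. A revolution
therefore takes $O(1/\eps)$ steps, and changes $A_k$ by a bounded factor.

Suppose now that only the cells $0,\dots,j$ are present, and divide all
coordinates by $\Lambda^j$. The last cell becomes $P^\sigma$, and the others
are supported in $0<\xi\leq8/\Lambda$. All the preceding estimates are
invariant under this scaling. Those below are likewise uniform in $j$ and in
the numbers $\sigma_i$.

Let $A_k=O(1)$ and $0<b\leq8$. During a half-revolution on which $v_k$ keeps
its sign, $\hat\xi_k$ is within $O(\eps)$ of a monotone sequence with
increments $\eps v_k$. Hence, on this half-revolution,
\begin{equation}\label{eq:crude}
\frac2K\sum_{k:\,\hat\xi_k\leq b}\eps|v_kF_k|
\leq\frac2K\int_0^bC_0\xi\,d\xi+o(1)=\frac{C_0b^2}K+o(1).
\end{equation}
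An \emph{excursion} is a maximal run of indices with $\xi_k\geq3$. Its
\emph{amplitude} is the value of $A_k$ at its first index. By
\eqref{eq:cell} and \eqref{eq:work}, $A_k$ varies by $o(1)$ during an
excursion of bounded amplitude.

The next proposition shows that the amplitude increases, provided that the
trajectory steps over the thin layer where $H_\sigma$ varies.

\begin{proposition}\label{prop:gain}
Consider an excursion of amplitude $A$, with $\sigma+d_0\leq A\leq5\Lambda$.
Suppose that the $\xi$-coordinates of its query points avoid an open interval
$I\supset[\sigma,\sigma+\eps^2]$ with $\eps^{7/4}\leq|I|\leq\eps^{3/2}$. If
$\eps$ is small enough, there is an excursion in the next revolution, and its
amplitude $A'$ satisfies
\[
A^2+h\leq A'^2\leq A^2+1.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:crude} with $b=8$, $A_k^2$ varies by at most
$192C_0/K+o(1)<1$ during three half-revolutions. Since $A>4$, the next
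excursion exists, and the upper bound holds. Moreover, $|v_k|\geq c$ when
$\xi_k$ is near $I$ during the given excursion, and afterwards when
$|\xi_k|\leq3$. We follow the trajectory inward, then outward.

\emph{Step 1: coming to rest.} Just before the inward crossing of $I$, the
query points stay in $\sigma+\eps^2\leq\xi\leq7$ for at least $c/\eps$ steps.
There, $\partial_tU=\nu t+\eps^2W_*'(t/\eps^2)$. By \eqref{eq:apriori} and the
choice of $M_*$, they satisfy $|t|\leq M_*\eps^2$ during the second half of
these steps. On that range $\partial_tU=\nu(t-\eps^2t_*)$. Applying
\eqref{eq:fast} to the translated state, with $e_k=0$, gives
\[
\zeta_k=\eps^2\bigl((t_*,0)+o(1)\bigr)
\]
at the last index before the crossing.

\emph{Step 2: starting the oscillation.} By \eqref{eq:slow},
$|\xi_{k+1}-\hat\xi_k|<|I|$, so these two coordinates are on the same side of
$I$. The first query point on the inner side is therefore
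$(\hat\xi_k,\hat t_k)$, and $\hat t_k=\eps^2(t_*+o(1))$. Thus
\[
\zeta_{k+1}/\eps^2=\bigl(t_*-qg(t_*),-qg(t_*)\bigr)+o(1).
\]
For $2\leq\xi\leq\sigma$, we have $\partial_tU=R\,g_{\theta(\xi)}(t/R)$. Since
$|R'|/R=O(\eps^{-2/3})$, the relative change of $R$ in one step is
$O(\eps^{1/3})$. As long as it is bounded, the normalized state
$\tilde\zeta_k:=\zeta_k/R(\xi_k)$ obeys
\[
\tilde\zeta_{k+1}=T_{g_{\theta(\xi_k)}}(\tilde\zeta_k)+O(\eps^{1/3}).
\]
By Lemma~\ref{lem:profiles}(iv), it comes within $o(1)$ of $z_0$ after a fixed
number of steps. By Lemma~\ref{lem:profiles}(ii), its distance $D_k$ to
$\pm z_{\theta(\xi_k)}$ then satisfies $D_{k+1}\leq\varrho D_k+O(\eps^{1/3})$.
During the whole inward passage through $[2,3]$, we obtain
\[
\hat t_k=\pm R(\xi_k)\,\bar y_{\theta(\xi_k)}+o(1),
\]
with alternating signs.

\emph{Step 3: the work of the oscillation.} Put
$\mathsf y(\xi):=R(\xi)\bar y_{\theta(\xi)}$ and
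$\mathsf Y(\xi):=R(\xi)\bar Y_{\theta(\xi)}$. The functions $\mathsf y$ and
$\partial_\xi P^\sigma$ are Lipschitz uniformly in $\eps$, and
$v_{k+1}=v_k+O(\eps)<0$. Grouping consecutive steps of this passage gives
Riemann sums, so
\[
-\sum_k\eps v_kF_k=\frac12\sum_\pm\int_2^3
\partial_\xi P^\sigma(\xi,\pm\mathsf y)\,d\xi+o(1).
\]
For either sign, the chain rule gives
\[
\frac d{d\xi}P^\sigma(\xi,\pm\mathsf y)
=\partial_\xi P^\sigma(\xi,\pm\mathsf y)+(\mathsf Y-\nu\mathsf y)\mathsf y'.
\]
All boundary terms at $\xi=2,3$ are $O(\eps^4)$. Up to $o(1)$, each of the two
integrals is thus equal to
\[
-\int_2^3\mathsf Y\mathsf y'\,d\xi
=-\frac12\int_2^3(\mathsf Y\mathsf y'-\mathsf y\mathsf Y')\,d\xi+o(1)
=\frac12\int_2^3R^2|\theta'|\Omega(\theta)\,d\xi+o(1)=\frac\Delta2+o(1).
\]
By \eqref{eq:work}, this passage increases $A_k^2$ by $\Delta/K+o(1)$.

\emph{Step 4: the return.} The excursion and the inward passage through
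$[1,2]$ contribute $o(1)$, by \eqref{eq:cell}. By \eqref{eq:crude}, the two
passages through the smaller cells contribute at most
$128C_0/(K\Lambda^2)+o(1)\leq\Delta/(4K)+o(1)$ in absolute value. On the way
out, the trajectory spends at least $c/\eps$ steps in $1/2<\xi<1$, where
$P=0$. By \eqref{eq:fast} and \eqref{eq:apriori}, it reaches $\xi=1$ with
$\zeta_k=o(\eps^2)$. By induction, \eqref{eq:cell} and \eqref{eq:fast} show
that $\zeta_k$ keeps decreasing and $F_k=0$ until the next excursion.
Altogether, $A'^2-A^2\geq3\Delta/(4K)-o(1)\geq h$.
\end{proof}

\subsection{Placement of the layers and proof of exponential growth}

It remains to choose the $\sigma_j$ so that Proposition~\ref{prop:gain}
applies at every revolution. We delay each choice as long as necessary, in
the manner of the resisting oracles of \cite{NY}.

\begin{proof}[Proof of Theorem~\ref{thm:plane}(ii)]
Start with $\xi_{k_0}=0$, $v_{k_0}>0$, $A_{k_0}=5$ and $\zeta_{k_0}=0$. We
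proceed in stages. In stage $j$, the cells $0,\dots,j$ are present and
coordinates are divided by $\Lambda^j$. The numbers
$\sigma_0,\dots,\sigma_{j-1}$ are fixed, but $\sigma_j$ is not. The stage
starts at the beginning of an excursion, together with an open interval
$I\subset[4,6]$ of length $\eps^{3/2}$ such that:
\begin{itemize}[itemsep=0pt]
\item no earlier query point has its $\xi$-coordinate in $I$;
\item the amplitude of the excursion lies in $[\sup I+d_0,6]$.
\end{itemize}
For $j=0$, the first excursion has amplitude $5+o(1)$, and we center $I$ at
$5-2d_0$.

At a point with $\xi\notin I$, the gradient is the same for all $\sigma_j$
such that $[\sigma_j,\sigma_j+\eps^2]\subset I$. Whenever the next query point
has $\xi\in I$, we first replace $I$ by the longer component of
$I\setminus\{\xi\}$. The trajectory computed so far is then valid for every
remaining choice of $\sigma_j$.

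By \eqref{eq:slow}, near $I$ the pairs $(\hat\xi_{k-1},\xi_k)$ have diameter
$O(\eps^2)$ and are at least $c\eps$ apart. Each of the two crossings in an
excursion therefore causes at most two replacements. During the first $N$
excursions, $|I|\geq16^{-N}\eps^{3/2}\geq\eps^{7/4}$ for small $\eps$. Hence
Proposition~\ref{prop:gain} applies successively to these excursions, as long
as their amplitude is below $5\Lambda$. After at most $N$ applications, an
excursion begins with amplitude $A$ satisfying
$25\Lambda^2\leq A^2\leq25\Lambda^2+1$. At this moment we fix $\sigma_j$.

All previous excursions of the stage had amplitude at most
$A-h/(12\Lambda)=A-3\Lambda d_0$. In the coordinates of stage $j+1$, center
the new interval $I$ at $A/\Lambda-2d_0$. We check that adding cell $j+1$
does not change the past. In the coordinates of stage $j$, this cell is
supported in $\xi\geq\Lambda$. Every earlier query point in that region
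belongs to an excursion of stage $j$, and so satisfies $\xi<\Lambda\inf I$.
It was also preceded by at least $c/\eps$ consecutive steps in $\xi>8$, where
$P=0$, and so satisfies $t=o(\eps^2)$. By \eqref{eq:cell}, the new cell
vanishes near all these points. The same argument applies to the current
excursion until it reaches $\xi=3\Lambda$. There it becomes the first
excursion of stage $j+1$, with amplitude $A/\Lambda+o(1)$ in the new
coordinates. This completes the induction, with one value of $\eps$ for all
stages.

We obtain a solution of \eqref{eq:state}, for $k\geq k_0$, for the full
function \eqref{eq:objective}. Lemma~\ref{lem:backward} extends it to an IGAHD
trajectory. Each stage lasts $O(N/\eps)$ steps, and $A_k\geq3\Lambda^j$ during
stage $j$ in the original coordinates. Thus $A_k$ is bounded below by a
growing geometric sequence. By \eqref{eq:momentum}, $A_k$ is at most a
constant times $\norm{x_k}+\norm{x_{k-1}}$. Strong convexity of $f$ gives the
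conclusion.
\end{proof}

%=====================================================
\section{Comparison of the thresholds}\label{sec:comparison}
%=====================================================
\subsection{Worst-case behavior of the objective values}

Table~\ref{tab:regions} collects the results. The convergence statements in
it are those of \cite{Adly}. In the third row, every Hessian of the planar
example satisfies the spectral condition. Stability of all the local
quadratic models therefore does not exclude exponential growth.

\begin{table}[htbp]
\centering
\small
\caption{Worst-case behavior of $f(x_k)-f^\star$. The entry marked $\dagger$
is proved on the whole interval for $q\leq1/8$, and near $\delta_*$ for all
$q\leq1$.}
\label{tab:regions}
\begin{tabular}{@{}llll@{}}
\toprule
Range & Quadratics on $\R^n$ & $\mathcal F_L(\R)$ &
$\mathcal F_L(\Hc)$, $\dim\Hc\geq2$\\
\midrule
$0<\delta<\dL$ & geometric decay & $O(k^{-2})$ & $O(k^{-2})$\\
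$\dL\leq\delta<\delta_*$ & geometric decay & bounded & bounded\\
$\delta_*<\delta<\dS$ & geometric decay & bounded$^\dagger$ &
exponential growth\\
$\delta=\dS$ & polynomial growth & unbounded & exponential growth\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Quadratic modes on the spectral boundary}

On the boundary, the limiting matrix has the eigenvalue $-1$. The terms of
order $1/k$ then decide the behavior of the mode.

\begin{proposition}\label{prop:boundary}
Let $f(x)=\lambda x^2/2$, with $\bar q:=s\lambda\in(0,1)$. Set
\[
d:=\beta\lambda\sqrt s,\qquad\bar d:=\frac{4-3\bar q}{2(1-\bar q)},\qquad
\gamma:=\frac{4(\alpha-1)(1-\bar q)-\bar q}{4-\bar q}.
\]
If $d=\bar d$, then $x_k=O(k^\gamma)$ for every initial pair, and
$|x_k|\geq ck^\gamma$ for some $c>0$ when $x_0x_1<0$. If $d>\bar d$ and
$x_0x_1<0$, then $|x_k|$ grows exponentially.
\end{proposition}

\begin{proof}
The sequence $w_k:=(-1)^kx_k$ satisfies $w_{k+1}=b_kw_k+b_k'w_{k-1}$, where
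\[
b_k=(1-\bar q)\Bigl(d-2+\frac\alpha k\Bigr),\qquad
b_k'=(1-\bar q)\Bigl(d-1+\frac{\alpha-d}k\Bigr).
\]
Both coefficients are positive for $k\geq1$ and $d\geq\bar d$. Hence $w_k$
keeps its sign if $x_0x_1<0$. For $d>\bar d$, the limit of $b_k+b_k'$ exceeds
$1$, which proves the last assertion.

For $d=\bar d$, we have $b_k'=1-\bar q/2+O(1/k)$ and
$b_k+b_k'=1+\gamma(2-\bar q/2)/k$. Therefore
\[
b_kk^\gamma+b_k'(k-1)^\gamma=(k+1)^\gamma\bigl(1+O(k^{-2})\bigr).
\]
Each term of $(w_k/k^\gamma)$, from the third on, is thus a combination of the
previous two, with positive weights of sum $1+O(k^{-2})$. Both bounds follow
because $\sum k^{-2}$ converges.
\end{proof}

A boundary mode tends to zero for all initial pairs exactly when
$\bar q>(4\alpha-4)/(4\alpha-3)$. For $\delta=\dS$, the critical mode has
$\bar q=\min\{q,2/3\}$. Then $\gamma>0$, and the mode is unbounded whenever
$x_0x_1<0$.

%=====================================================
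\section{Limiting cases and scope}\label{sec:scope}
%=====================================================
\paragraph{The step size on the line.}
The constant $1/8$ in Theorem~\ref{thm:line} has not been optimized. For
$q>1/8$, we prove only that the threshold on the line lies in
$(\delta_*,\dS]$.

\paragraph{The case $\delta=\delta_*$.}
The values are bounded on the line. In higher dimension, we exclude
exponential growth but do not decide boundedness.

\paragraph{The planar example.}
The function and the initial pair depend on $\alpha$, $s$, $\beta$ and $L$.
The pair comes from Lemma~\ref{lem:backward} and need not satisfy $x_0=x_1$.
The condition number is large, and we estimate neither it nor the growth
factor $\rho$. No threshold is claimed for a class with a prescribed condition
number.

\paragraph{Attribution.}
Keeping the exact coefficient of \eqref{eq:interp} in the analysis of IGAHD is
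the idea of \cite{Adly}, where the modal recurrence and $\dS$ are also
obtained. Section~\ref{sec:plane} uses the classical method of averaging. A
force exerted on slow coordinates by a period-two oscillation also appears in
the study of gradient descent at the edge of stability \cite{DNL}, where its
effect is stabilizing.

%=====================================================
\section{Conclusion}
%=====================================================
For functions of one variable and $sL\leq1/8$, the spectral condition of
\cite{Adly} characterizes boundedness of the objective values on the whole
smooth convex class. From dimension two onward, and for all $sL\leq1$, no
argument can give a subexponential bound on this class beyond
$\beta L\sqrt s=2+sL/2$, even under strong convexity and $C^\infty$
regularity.

Two problems remain. One is to find the largest value of $sL$ up to which the
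spectral condition governs boundedness on the line. The other is to determine
how large the condition number must be, in a fixed dimension, for exponential
growth to occur at a given $\delta\in(\delta_*,\dS)$.

\end{document}
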